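\documentclass[11pt]{article}
\usepackage[centertags]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks[4]

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\textbf{On the direction of extremes and the rigidity of Maxwell distribution}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\bf Abstract.}~~Maxwell derived his law from independence and isotropy of the velocity components. We show that approximate isotropy of the fastest molecule is enough. Let $V\in\R^d$, $d\ge2$, have independent coordinates with arbitrary laws, and let $\Theta_n$ be the direction of the longest of $n$ independent copies of $V$. If $\Theta_n$ is uniform on spherical caps up to an error $o((\log n)^{-1/2})$, then $V$ is exactly Maxwellian. We also characterize the laws for which $\Theta_n$ can be coupled to within $o(1/\log n)$, in probability, of a uniform direction. For these laws the speed has the Maxwell tail up to a slowly varying factor, and all powered extremes have Gumbel limits. Both thresholds are sharp. For $d\ge3$, under the same coupling condition, $\sqrt{\log n}$ times the total variation distance of $\Theta_n$ from uniformity has an explicit limit in $[0,\infty]$, which vanishes only for the Maxwell law.
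\end{quote}

\section{Introduction}
\label{sec1}

Maxima of samples with Gaussian-type tails approach their limit slowly. Hall \cite{Hall79} proved that the best rate for normal maxima is $1/\log n$, and Nair \cite{Nair} gave the corresponding expansion. Hall \cite{Hall80} found that squaring the maximum improves the rate to $1/(\log n)^2$, and Zhou and Ling \cite{ZL} obtained the higher-order terms. The Maxwell distribution was treated by Liu and Liu \cite{LL}, and its powered extremes by Huang et al. \cite{Huang}, who showed that the power $2$ is again exceptional. All of these papers assume that the parent law is known exactly, arbitrarily far into its tail.

The reason for adopting the Maxwell law is a symmetry. By the Herschel--Maxwell theorem, a rotation invariant vector with independent coordinates is Gaussian; see Maxwell \cite{Maxwell} and Bryc \cite{Bryc}. In dimension at least three, exact uniformity of the direction suffices; see Kotlarski \cite{Kotlarski} and Letac \cite{Letac}. These characterizations use an exact identity for a typical observation. Work on the direction of a large observation usually runs the other way, from a regular tail or a polar representation to a limit law. See Fisher \cite{Fisher} for the shape of samples from product measures, Foug\`eres and Soulier \cite{FS} for polar models, and Lehtomaa \cite{Lehtomaa} for the share of one summand in a large sum of two i.i.d. variables with a smooth density.

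Our aim is to decide how much of the Maxwell law, and of the limit theory of its powered extremes, is forced by asymptotic isotropy of the extremes alone. We know of no earlier result on this converse problem.

Throughout, $d\ge2$ and $V=(V_1,\dots,V_d)$ has independent real coordinates. They need not be identically distributed or symmetric, or have densities or moments. We call $V$ \emph{Maxwellian} if $V\sim N(0,\sigma^2I_d)$ for some $\sigma>0$. For $d=3$ the speed $|V|$ then has the Maxwell distribution. Let $W_n$ be the first vector of greatest Euclidean length among $n$ independent copies of $V$, and put
\[
M_n=|W_n|,\qquad \Theta_n=W_n/M_n,
\]
where $0/0$ is a fixed unit vector. Let $\nu_n$ be the law of $\Theta_n$ and $\omega$ the uniform law on the unit sphere. We compare them through
\[
D_n=\sup_{A\ \text{a spherical cap}}|\nu_n(A)-\omega(A)|\ \le\ \Delta_n=\sup_{A\ \text{Borel}}|\nu_n(A)-\omega(A)|,
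\]
and through the following condition, which holds in particular when $\Delta_n\to0$:
\begin{itemize}
\item[(H)] There are couplings of $\Theta_n$ with $\Theta_n'\sim\omega$ such that $(\log n)|\Theta_n-\Theta_n'|\to0$ in probability.
\end{itemize}

We prove that $D_n=o((\log n)^{-1/2})$ only if $V$ is Maxwellian. We then find all laws satisfying (H). Although (H) does not refer to the size of $M_n$, it forces every power of $M_n$ to have the Gumbel limit $\Lambda(x)=\exp(-e^{-x})$, with normalizing constants of the form used in \cite{Huang}. Finally, for $d\ge3$ and under (H), we compute the limit of $\sqrt{\log n}\,\Delta_n$.

Section \ref{sec2} contains the auxiliary lemmas and their proofs. The main results are stated in Section \ref{sec3}. The examples of Section \ref{sec4} show that they are sharp, and Section \ref{sec5} proves them.

\section{Auxiliary results}
\label{sec2}

Write
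\[
X_i=V_i^2,\quad S=|V|^2,\quad S'=S-X_1,\quad T(s)=\PP(S>s),\quad \Theta=V/|V|,\quad r_n=\sqrt{2\log n},
\]
and let $\pi_s$ be the law of $\Theta$ given $S>s$. Let $\varphi$ and $\bar\Phi$ be the standard normal density and tail, and let $Q_m(s)=\PP(\chi^2_m>s)$, with $\chi_0^2=0$. Constants $c,C>0$ may depend on the law of $V$ and may change from line to line. For a signed measure $\mu$ on the sphere put
\[
\|\mu\|_{(\ell)}=\sup\{|\mu(f)|:\ |f|\le1,\ \mathrm{Lip}(f)\le\ell\}.
\]
By Kantorovich--Rubinstein duality, (H) is equivalent to $\|\nu_n-\omega\|_{(\log n)}\to0$.

We use the basic properties of slowly varying functions and Karamata's Tauberian theorem \cite[Theorems 1.7.1 and 1.7.1$'$]{BGT}. For a measure $m$ on $[0,\infty)$, a number $a\ge0$ and a slowly varying $L$, that theorem states that
\[
\int e^{-\lambda v}m(dv)\sim\lambda^{-a}L(1/\lambda)\quad\Longleftrightarrow\quad m[0,v]\sim v^aL(v)/\Gamma(1+a),
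\]
where either $\lambda\to0$ and $v\to\infty$, or $\lambda\to\infty$ and $v\to0$.

Summing over the index of the selected copy gives
\begin{equation}\label{density}
\PP(W_n\in dv)=h_n(|v|^2)\PP(V\in dv),\qquad h_n(s)=\sum_{k=1}^n\PP(S<s)^{k-1}\PP(S\le s)^{n-k}.
\end{equation}
The function $h_n$ is nondecreasing and lies between $n\PP(S<s)^{n-1}$ and $n\PP(S\le s)^{n-1}$. The first lemma passes from maxima to exceedances.

\begin{lemma}\label{transfer}
Suppose that $S$ is unbounded, and let $n(s)=\lfloor1/T(s)\rfloor$.

(i) If $\ell_n\ge1$ is nondecreasing and $\|\nu_n-\omega\|_{(\ell_n)}\to0$, then $\|\pi_s-\omega\|_{(\ell_{n(s)})}\to0$ as $s\to\infty$.

(ii) If $B$ is a Borel set and $r_n\PP(W_n\in B)\to b\in(0,\infty)$, then $r_{n(s)}\PP(V\in B\mid S>s)\to b$.
\end{lemma}

\begin{proof}
Let $K_v$ be the conditional law of $V$ given that $S$ equals its quantile of order $e^{-v}$. With $\tau(s)=-\log(1-T(s))\sim T(s)$, we have
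\[
\PP(W_n\in\cdot)=\int_0^\infty ne^{-nv}K_v\,dv,\qquad
\PP(V\in\cdot,\ S>s)=\int_0^{\tau(s)}e^{-v}K_v\,dv.
\]

(i) Let $k_v$ be the law of the direction under $K_v$, minus $\omega$. The seminorms
\[
N_n(g)=\Big\|\int_0^\infty g(y)k_{y/n}\,dy\Big\|_{(\ell_n)}
\]
satisfy $N_n(g)\le2\|g\|_{L^1}$. For $g(y)=e^{-jy}$, $j=1,2,\dots$, the integral is $(\nu_{jn}-\omega)/j$, so $N_n(g)\to0$. These functions span a dense subspace of $L^1(0,\infty)$. Hence $N_n(\one_{(0,1)})\to0$. For $n=n(s)$, the measure $\pi_s-\omega$ corresponds to the function $e^{-y/n}\one\{y<n\tau(s)\}/(nT(s))$, which tends to $\one_{(0,1)}$ in $L^1$.

(ii) We have $\int e^{-\lambda v}K_v(B)\,dv\sim b/(\lambda\sqrt{2\log\lambda})$ along the integers, and hence along the reals by monotonicity. Karamata's theorem gives $\int_0^\tau K_v(B)\,dv\sim b\tau/\sqrt{2\log(1/\tau)}$ as $\tau\to0$.
\end{proof}

Next we show that weak convergence of the direction already determines a temperature. The first step below is in the spirit of Foss and Korshunov \cite{FK}. The second is an asymptotic form of the variance identity behind Lukacs' theorem \cite{Lukacs}; compare the gamma limits for exponential families in \cite{BKR}.

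\begin{lemma}\label{temperature}
Suppose that $\nu_n\to\omega$ weakly. Then every $V_i$ is unbounded in both directions, and there is $\beta\in(0,\infty)$ such that $\log T(s)\sim-\beta s$. Moreover, $\E e^{\lambda X_i}$ is finite for $\lambda<\beta$ and tends to infinity as $\lambda\uparrow\beta$.
\end{lemma}

\begin{proof}
If $S$ were bounded, each $|W_{n,i}|$ would converge to the essential supremum of $|V_i|$, and the limit of $\nu_n$ would have finite support. So $S$ is unbounded, and $\pi_s\to\omega$ weakly by Lemma \ref{transfer}(i). This gives the first assertion. Put $\beta=\sup\{\lambda\ge0:\E e^{\lambda S}<\infty\}$.

\emph{Step 1: $\beta>0$.} The open set $\{1/3<\theta_1^2<2/3\}$ has positive $\omega$-measure. Thus $T(s)\le C\PP(S>s,\ X_1>s/3,\ S'>s/3)$ for large $s$. The last event is covered by the events $\{X_1>a,\ S'>s-1-a\}$ with $a=s/3+k$, $k=0,\dots,\lfloor s/3\rfloor$. By independence, for large $s$,
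\begin{equation}\label{recursion}
T(s)\le CT(s/3)^2,\qquad T(s)\le Cs\sup_{s/3\le a\le2s/3}T(a)T(s-1-a).
\end{equation}
Iterating the first inequality shows that $s^2T(s)\to0$. Take $s_0$ large, and then $\lambda\in(0,1)$ so small that $T(s)\le s^{-2}e^{-\lambda s}$ on $[s_0/4,s_0]$. If $s\ge s_0$ and this bound holds on $[s/4,2s/3]$, the second inequality gives
\[
T(s)\le 4^4eCs^{-3}e^{-\lambda s}\le s^{-2}e^{-\lambda s}.
\]
By induction the bound holds for all $s\ge s_0$, so $\beta>0$.

This step used only independence, unboundedness and $\pi_s\to\omega$. Suppose that $\beta<\infty$ and $\E e^{\beta S}<\infty$. The law tilted by $e^{\beta S}$ has the same three properties, since its exceedance law at level $s$ is a mixture of the $\pi_u$, $u\ge s$. It would therefore have a finite exponential moment, contrary to the definition of $\beta$. Hence $\E e^{\lambda S}\to\infty$ as $\lambda\uparrow\beta$, whether or not $\beta$ is finite.

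\emph{Step 2: the singularity at $\beta$.} Let $\E_\lambda$ denote expectation under the law tilted by $e^{\lambda S}$, and put $m(\lambda)=\E_\lambda S$. For $k=1,2$, the law of $\Theta$ weighted by $S^ke^{\lambda S}$ is the mixture of the $\pi_u$ with weights proportional to $T(u)\,d(u^ke^{\lambda u})$. These weights escape to infinity as $\lambda\uparrow\beta$, because $u^ke^{\lambda u}=o(\E S^ke^{\lambda S})$ for fixed $u$. Since $\omega(\theta_i^2)=1/d$ and $\omega(\theta_1^2\theta_2^2)=1/(d(d+2))$, we get
\[
\E_\lambda X_i\sim\frac md,\qquad
\E_\lambda X_1\,\E_\lambda X_2=\E_\lambda(X_1X_2)\sim\frac{\E_\lambda S^2}{d(d+2)}.
\]
Thus $m'=\E_\lambda S^2-m^2\sim2m^2/d$, that is, $(1/m)'\to-2/d$. As $m>0$, this forces $\beta<\infty$. Now $m$ is the increasing derivative of $\log\E e^{\lambda S}$, so $m\to\infty$. It follows that
\[
m(\lambda)\sim\frac d{2(\beta-\lambda)},\qquad \E_\lambda X_i\sim\frac1{2(\beta-\lambda)}.
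\]
Therefore $\E e^{\lambda X_i}\to\infty$, and $\E e^{(\beta-u)S}$ is regularly varying at $u=0$ with index $-d/2$. By Karamata's theorem $\E[e^{\beta S};S\le s]$ is regularly varying with index $d/2$. For every $\delta>0$ and large $s$,
\[
e^{\beta(1+\delta)s}T(s)\ge\E[e^{\beta S};\ s<S\le(1+\delta)s]\ge1.
\]
Markov's inequality supplies the matching upper bound for $\log T(s)$.
\end{proof}

Whenever Lemma \ref{temperature} applies, we put $\sigma^2=1/(2\beta)$ and divide $V$ by $\sigma$. This leaves $\nu_n$ unchanged and gives
\begin{equation}\label{logtail}
\log T(s)\sim-s/2.
\end{equation}

\begin{lemma}\label{abel}
Assume \eqref{logtail}. For each $\delta\in(0,1)$,
\begin{equation}\label{concentration}
\PP(|M_n^2/r_n^2-1|>\delta)\le h_n((1-\delta)r_n^2)+nT((1+\delta)r_n^2)=O(n^{-\delta/2}).
\end{equation}
If a finite signed measure $\mu$ on $\R^d$ satisfies $|\mu|(|v|^2>s)=O(T(s))$ and $\mu(|v|^2>s)=(b+o(1))s^{-1/2}T(s)$ for some $b\in\R$, then $r_n\int h_n(|v|^2)\,\mu(dv)\to b$.
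\end{lemma}

\begin{proof}
Let $s_\pm=(1\pm\delta)r_n^2$. Then $nT(s_\pm)=n^{\mp\delta+o(1)}$, and \eqref{density} gives \eqref{concentration}. Replace $h_n(s)$ by $\tilde h_n(s)=h_n(s\wedge s_+)-h_n(s\wedge s_-)$. This changes its integrals against $\mu$ and against the law of $V$ by $O(n^{-\delta/2})$. The function $\tilde h_n$ is a positive mixture of indicators of open or closed half-lines $A$ with endpoints in $[s_-,s_+]$. Uniformly over these,
\[
r_n\mu(|v|^2\in A)=(b+O(\delta)+o(1))\PP(S\in A),
\]
where closed half-lines are handled by taking left limits. Integrate, use $\E h_n(S)=1$, and let $\delta\to0$.
\end{proof}

The next lemma turns (H) into an approximate functional equation. Let $\Sigma=\{y\in(0,\infty)^d:\sum y_i=1\}$. On each hyperplane $\sum x_i=s$ we use the measure $dx=dx_1\cdots dx_{d-1}$. Under $\omega$, the vector $(\theta_i^2)_{i\le d}$ has density $\rho(y)=\Gamma(d/2)\pi^{-d/2}\prod y_i^{-1/2}$ on $\Sigma$. For a sign vector $\kappa\in\{+,-\}^d$, define
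\[
g_i^\pm(x)=\log\big(\sqrt{2\pi x}\,e^{x/2}\PP(\pm V_i>\sqrt x)\big),\qquad g_\kappa(x_1,\dots,x_d)=\sum_{i=1}^d g_i^{\kappa_i}(x_i),
\]
\[
I(s)=\frac{\E(S-s)_+^{d-1}}{(d-1)!},\qquad J(s)=2^{-d/2}\Gamma(d/2)s^{1-d/2}e^{s/2}I(s).
\]

\begin{lemma}\label{orthant}
Assume {\rm(H)} and \eqref{logtail}. For every $\kappa$, as $s\to\infty$,
\[
\int_\Sigma\big|e^{g_\kappa(sy)}-J(s)\big|\rho(y)\,dy=o(J(s-1)).
\]
\end{lemma}

\begin{proof}
Put $F(x)=\prod_i\PP(\kappa_iV_i>\sqrt{x_i})$. The assertion is equivalent to
\begin{equation}\label{orthant2}
\int_{s\Sigma}\big|F(x)-2^{-d}s^{1-d}\rho(x/s)I(s)\big|\,dx=o(I(s-1)).
\end{equation}
By Lemma \ref{transfer}(i) and \eqref{logtail}, $\epsilon(s):=\sup_{u\ge s}\|\pi_u-\omega\|_{(u)}\to0$. For a Borel function $f$ with $|f|\le1$, set
\[
H(u,\theta)=\int_{s\Sigma}f(x)\one\{x_i<u(\kappa_i\theta_i)_+^2\ \text{for all }i\}\,dx.
\]
Then $\E H(S,\Theta)=\int_{s\Sigma}fF$, and $H(u,\cdot)=0$ for $u\le s$. For $u>s$, the inequalities in the indicator cut out a simplex whose faces have volume at most $C(u-s)^{d-2}$. Consequently $|\partial_uH|\le C(u-s)^{d-2}$, and $H(u,\cdot)$ has Lipschitz constant at most $Cu(u-s)^{d-2}$.

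Let $\Theta'\sim\omega$ be independent of $S$. Fix $\delta\in(0,1)$ and put $u_j=s+j\delta$. Up to an error of at most $C\delta(S-s+1)_+^{d-1}$, the quantity $H(S,\theta)$ equals
\[
\sum_{j\ge1}\one\{S>u_j\}\big(H(u_j,\theta)-H(u_{j-1},\theta)\big).
\]
Hence
\begin{align*}
|\E H(S,\Theta)-\E H(S,\Theta')|
&\le C\delta I(s-1)+C\epsilon(s)\sum_{j\ge1}(j\delta)^{d-2}T(u_j)\\
&\le C(\delta+\epsilon(s)/\delta)I(s-1).
\end{align*}
This is uniform in $f$, and $\delta$ is arbitrary. So in \eqref{orthant2} we may replace $F(x)$ by $2^{-d}\PP(SY_i>x_i\ \text{for all }i)$, where $Y$ has density $\rho$ and is independent of $S$.

For fixed $u>s$, the function $x\mapsto\PP(uY_i>x_i\ \text{for all }i)$ on the hyperplane $\sum x_i=s$ is $(u-s)^{d-1}/(d-1)!$ times the density of $uY-(u-s)U$. Here $U$ is uniform on $\Sigma$ and independent of $Y$. Translations and dilations are continuous in $L^1$, so the $L^1$ distance from this density to $s^{1-d}\rho(x/s)$ tends to zero as $u/s\to1$. Finally, \eqref{logtail} gives $\E[(S-s)^{d-1};S>(1+\delta)s]=o(I(s))$ for each $\delta>0$. Integrating over the law of $S$ proves \eqref{orthant2}.
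\end{proof}

We say that $f(x)\to b$ \emph{in density} if, for every $\epsilon>0$, the set $\{x\in(0,r):|f(x)-b|>\epsilon\}$ has Lebesgue measure $o(r)$ as $r\to\infty$. This notion is unchanged by the substitution $x\mapsto x^2$. Consider the following tail condition.
\begin{itemize}
\item[(T)] There are $\sigma>0$ and slowly varying functions $L_1,\dots,L_d$ such that
\begin{align}
\frac{\PP(\pm V_i>x)}{L_i(x)\bar\Phi(x/\sigma)}&\to1\quad\text{in density, for each $i$ and each sign},\label{T1}\\
\PP(|V|>r)&\sim Q_d(r^2/\sigma^2)\prod_{i=1}^dL_i(r)\quad\text{as }r\to\infty.\label{T2}
\end{align}
\end{itemize}
The exceptional sets allowed in \eqref{T1} may affect the tail of $S'$. The last lemma removes their effect by discarding some directions.

\begin{lemma}\label{slab}
Let $d\ge3$ and assume {\rm(T)} with $\sigma=1$. There are numbers $A_n>0$ and Borel functions $\psi_n:\R^d\to[0,1]$, depending only on the direction of $(v_2,\dots,v_d)$, such that $\liminf\omega(\psi_n)>0$ and
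\[
\E[\psi_n(V)h_n(z+S')]=A_ne^{z/2}(1+o(1))
\]
locally uniformly in $z\ge0$.
\end{lemma}

\begin{proof}
By \eqref{T2} we can choose $s=s_n\sim r_n^2$ with $nT(s)\to1$. Then
\begin{equation}\label{kernel}
\frac{h_n(s+u)}n\to\exp(-e^{-u/2})\ \text{locally uniformly},\qquad
\frac{h_n(s+u)}n\le\exp(-ce^{-u/2})\ \text{for }|u|\le \frac s2.
\end{equation}
Put $w_i(x)=\PP(V_i>\sqrt x)/(L_i(\sqrt s)\bar\Phi(\sqrt x))$ and $B_i=s^{-1}\int_{s/(4d)}^{2s}w_i(x)\,dx$. By \eqref{T1}, $B_i\ge c$. Integration by parts, together with \eqref{T2} and Karamata's theorem, gives
\[
\E e^{(1/2-1/s)X_i}\ge c\sqrt s\,L_i(\sqrt s)B_i,\qquad
\E e^{(1/2-1/s)S}\le Cs^{d/2}\prod_iL_i(\sqrt s).
\]
By independence $\prod B_i\le C$, and so $B_i\le C$ for every $i$.

Let $\mathcal C=\{y=(y_2,\dots,y_d):\sum y_i=1,\ y_i\ge1/d\}$, with $(d-2)$-dimensional Lebesgue measure. As $d\ge3$, each coordinate has a bounded density under this measure. Let $\mathcal G_n$ consist of those $y\in\mathcal C$ for which, for all $i\ge2$,
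\begin{align}
|w_i(sy_i+u)-1|&\le\epsilon_n&&\text{for }|u|<1/\epsilon_n,\label{G1}\\
w_i(sy_i+u)&\le K(1+u^2)&&\text{for }|u|<s/(2d).\label{G2}
\end{align}
Apply \eqref{T1} at finitely many shifts $u$ and use the monotonicity of the tails between them. This shows that \eqref{G1} fails on a set of measure $o(1)$, provided $\epsilon_n\to0$ slowly enough. Next, $w_i(x+u)\le Cw_i(x)$ for $0\le u\le1$. So Markov's inequality at integer shifts and the bound $B_i\le C$ show that \eqref{G2} fails on a set of measure at most $CK^{-1}\sum_{j\in\mathbb Z}(1+j^2)^{-1}$. Fix $K$ so large that $\mathcal G_n$ eventually fills at least half of $\mathcal C$.

Let $\zeta$ be a continuous, compactly supported probability density on the hyperplane $\{u\in\R^{d-1}:\sum u_i=0\}$. With $y(v)=(v_2^2,\dots,v_d^2)/\sum_{i\ge2}v_i^2$, define
\[
\psi_n(v)=\one\{v_2,\dots,v_d>0\}\,s^{d-2}\int_{\mathcal G_n}\zeta\big(s(y(v)-y)\big)\,dy.
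\]
Then $0\le\psi_n\le1$. Under $\omega$ the density of $y(\theta)$ is bounded below, so $\liminf\omega(\psi_n)>0$.

Put $p_n(y)=\prod_{i\ge2}L_i(\sqrt s)\bar\Phi(\sqrt{sy_i})=n^{-1+o(1)}$. It suffices to prove that
\begin{equation}\label{ray}
\frac{\E[\zeta(s(y(V)-y))h_n(z+S');\ V_2,\dots,V_d>0]}{np_n(y)}\to2^{2-d}e^{z/2}
\end{equation}
uniformly for $y\in\mathcal G_n$ and bounded $z$. We may work along a sequence on which $y$ and $z$ converge. Let $U_i=X_i-sy_i$, and denote the sum over $i\ge2$ by a bar. Then $S'=s+\bar U$ and $s(y(V)-y)=s(U-\bar Uy)/(s+\bar U)$.

Consider the law of $U$ on $\{V_2,\dots,V_d>0\}$, divided by $p_n(y)$. By \eqref{G1} its joint survival function tends to $e^{-\bar u/2}$. It therefore converges vaguely to $2^{1-d}e^{-\bar u/2}du$. On $\{j<\bar U\le j+1\}$, where $|j|\le s/(4d)$, the integrand in \eqref{ray} vanishes unless $|U_i-jy_i|<C$ for all $i$. By \eqref{G2} and \eqref{kernel}, this event contributes at most
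\[
C(1+j^2)^{d-1}e^{-j/2}\exp(-ce^{-j/2})
\]
to the left side of \eqref{ray}. These bounds are summable over $j\in\mathbb Z$. The remaining values of $\bar U$ contribute $O(n^{-c})$ by \eqref{concentration}. Hence the left side of \eqref{ray} tends to
\[
2^{1-d}\int_{\R^{d-1}}\zeta(u-\bar uy)\exp(-e^{-(z+\bar u)/2})e^{-\bar u/2}\,du=2^{2-d}e^{z/2},
\]
as one sees on taking $u-\bar uy$ and $\bar u$ as variables.
\end{proof}

\section{Main results}
\label{sec3}

Recall that the only standing assumptions are $d\ge2$ and independence of the coordinates of $V$. The first result is Maxwell's theorem for extremes.

\begin{theorem}\label{rigidity}
If $D_n=o((\log n)^{-1/2})$ as $n\to\infty$, then $V$ is Maxwellian. For every $d\ge2$ there is a non-Maxwellian $V$ with $D_n\le\Delta_n=O((\log n)^{-1/2})$.
\end{theorem}

\begin{remark}
The conclusion concerns the whole law of $V$, including its bulk. The mechanism is that, with probability of order $(\log n)^{-1/2}$, the fastest molecule has a velocity component of order one. The law of that component can be read from $\nu_n$ in a band of width $(\log n)^{-1/2}$ around an equator.
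\end{remark}

The second result describes all laws whose extremes are isotropic at resolution $1/\log n$.

\begin{theorem}\label{domain}
Conditions {\rm(H)} and {\rm(T)} are equivalent. In particular, if {\rm(H)} holds, for instance if $\Delta_n\to0$, then there are $\sigma>0$ and a slowly varying function $L$ such that
\[
\PP(|V|>r)=L(r)\,r^{d-2}\exp\Big(-\frac{r^2}{2\sigma^2}\Big).
\]
\end{theorem}

\begin{corollary}\label{powered}
Assume {\rm(H)}. Let $\sigma$ be as in Theorem \ref{domain} and $b_n=\inf\{r:\PP(|V|>r)\le1/n\}$.

(i) For every $t>0$ and $x\in\R$,
\[
\PP\big(M_n^t\le\sigma^2tb_n^{t-2}x+b_n^t\big)\to\Lambda(x).
\]

(ii) If $t>0$ and $\sup_x|\PP(M_n^t\le c_nx+d_n)-\Lambda(x)|=o(1/\log n)$ for some $c_n>0$ and $d_n\in\R$, then $t=2$.
\end{corollary}

\begin{remark}
So isotropy of the extremes, in the sense of (H), singles out the kinetic energy as the only power that can beat the rate $1/\log n$. We do not claim that it does so for every law in this class. For the Maxwell law it attains $1/(\log n)^2$, by \cite{Huang}.
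\end{remark}

\begin{remark}
If convergence in probability in (H) is weakened to tightness, part (i) fails; see Example \ref{lattice}. If it is strengthened to convergence in mean, then $V$ is Maxwellian. Indeed $D_n\le C\delta+\E|\Theta_n-\Theta_n'|/\delta$ for every $\delta>0$, so Theorem \ref{rigidity} applies.
\end{remark}

Finally we give the exact rate. Let
\[
\gamma_d=\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}
\]
be the density of $\theta_1$ at $0$ under $\omega$, so that $\gamma_3=1/2$. The relevant laws are those of the form
\begin{equation}\label{perturbation}
\PP(V_i/\sigma\in dx)=\alpha_i\varphi(x)\big(dx+\eta_i(dx)\big),\qquad i=1,\dots,d,
\end{equation}
where $\sigma,\alpha_i>0$ and each $\eta_i$ is a finite signed measure, with Jordan decomposition $\eta_i^+-\eta_i^-$. Such a representation is unique when it exists.

\begin{theorem}\label{rate}
Let $d\ge3$.

(i) If \eqref{perturbation} holds, then
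\[
\lim_{n\to\infty}\sqrt{2\log n}\,\Delta_n=\gamma_d\max\Big\{\sum_{i=1}^d\eta_i^+(\R),\ \sum_{i=1}^d\eta_i^-(\R)\Big\}.
\]

(ii) If {\rm(H)} holds and $V$ has no representation \eqref{perturbation}, then $\sqrt{\log n}\,\Delta_n\to\infty$.

(iii) Without any further assumption, $\Delta_n=O((\log n)^{-1/2})$ if and only if \eqref{perturbation} holds. Moreover,
\[
\inf_{\sigma>0}d_{TV}\big(\mathcal L(V),N(0,\sigma^2I_d)\big)\le\frac2{\gamma_d\sqrt\pi}\limsup_{n\to\infty}\sqrt{\log n}\,\Delta_n,
\]
where $d_{TV}$ is the supremum of the difference over Borel sets.
\end{theorem}

\begin{remark}
In particular, if $d\ge3$, $\Delta_n\to0$ and $V$ is not Maxwellian, then $\Delta_n\ge c/\sqrt{\log n}$ for all large $n$. This is an analogue, for the direction, of Hall's lower bound \cite{Hall79} for the size of the maximum.
\end{remark}

\section{Examples}
\label{sec4}

\begin{example}[Two temperatures]\label{mixture}
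Let each $V_i$ have law $(1-\epsilon)N(0,1)+\epsilon N(0,\tau^2)$, where $0<\epsilon<1$ and $0\le\tau<1$. Then \eqref{perturbation} holds with positive measures $\eta_i$ of mass $\frac\epsilon{1-\epsilon}\sqrt{2\pi/(1-\tau^2)}$. For $d\ge3$, Theorem \ref{rate}(i) gives
\[
\Delta_n\sim\frac{d\gamma_d\sqrt\pi\,\epsilon}{(1-\epsilon)\sqrt{1-\tau^2}}\cdot\frac1{\sqrt{\log n}}.
\]
For $d=2$ take $\tau=0$. Then $\Delta_n$ is the probability that $W_n$ lies on an axis. Since $\PP(V_1V_2=0,\ S>s)\sim cs^{-1/2}T(s)$, Lemma \ref{abel} shows that $\Delta_n$ is again of order $(\log n)^{-1/2}$.
\end{example}

\begin{example}[Every slowly varying factor occurs]
Let $V_i$ have density $L_i(|x|)\varphi(x)$, where $L_i$ is slowly varying and bounded away from $0$ and $\infty$ on bounded sets. Then \eqref{T1} holds with $\sigma=1$. For a standard normal vector $N$, the ratio of the two sides of \eqref{T2} is $\E[\prod_iL_i(|N_i|)/L_i(r)\mid|N|>r]$. The integrand tends to $1$ in probability. By Potter's bounds it is at most $C(|N|/r)^{d/4}\prod_i(|N_i|/|N|)^{-1/4}$, which is uniformly integrable. Thus (T), and hence (H), holds.
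\end{example}

\begin{example}[Quantized energies]\label{lattice}
Let $V_i=\pm\sqrt{X_i}$ with independent fair signs, where
\[
\PP(X_i=k)=\frac{\Gamma(k+1/2)}{\sqrt\pi\,k!}\,2^{-k-1/2},\qquad k=0,1,\dots.
\]
Then $S$ is negative binomial. By Stirling's formula, the probability that $(X_1,\dots,X_d)=my$ given $S=m$ is asymptotic to $m^{1-d}\rho(y)$, uniformly over lattice points $my$ with $y$ in a compact subset of $\Sigma$. Spread each lattice mass over its unit cell and apply Scheff\'e's lemma. This couples $(X_i/m)_{i\le d}$ to within $O(1/m)$ of a vector with density $\rho$, with probability tending to one. Since $M_n^2/\log n\to1/\log2$ in probability, there are couplings with $\Theta_n'\sim\omega$ for which $(\log n)|\Theta_n-\Theta_n'|$ is tight.

On the other hand, $T(m)/T(m-1)\to1/2$. Levels $u_n$ with $nT(u_n)$ converging to a number in $(0,\infty)$ exist only if $T(s)/T(s-)\to1$ \cite[Theorem 1.7.13]{LLR}. So no power of $M_n$ has a nondegenerate limit under linear normalization.
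\end{example}

\section{Proof of main results}
\label{sec5}

\begin{proof}[\bf Proof of Theorem \ref{rigidity}]
Since $D_n\to0$, the Cram\'er--Wold theorem gives $\nu_n\to\omega$ weakly. By Lemma \ref{temperature} we may assume \eqref{logtail}. Let $B$ be a bounded interval of length $|B|>0$. As $r_nD_n\to0$, we have $r_n\PP(r_n\Theta_{n,i}\in B)\to\gamma_d|B|$. Apply this to slightly larger and slightly smaller intervals, and use \eqref{concentration}. We obtain $r_n\PP(W_{n,i}\in B)\to\gamma_d|B|$. Lemma \ref{transfer}(ii) then yields
\begin{equation}\label{band}
\PP(V_i\in B,\ S>s)\sim\gamma_d|B|s^{-1/2}T(s).
\end{equation}
In particular $\PP(V_i\in B)>0$. For $0<\lambda<1/2$, independence gives
\[
\int_0^\infty\lambda e^{\lambda s}\PP(V_i\in B,\ S>s)\,ds
=\E[e^{\lambda V_i^2};V_i\in B]\prod_{j\ne i}\E e^{\lambda X_j}-\PP(V_i\in B).
\]
By Lemma \ref{temperature} this tends to infinity as $\lambda\uparrow1/2$. Divide by the same identity for a second interval $B'$. By \eqref{band}, the ratio of the left sides tends to $|B|/|B'|$. Therefore
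\[
\frac{\E[e^{V_i^2/2};V_i\in B]}{\E[e^{V_i^2/2};V_i\in B']}=\frac{|B|}{|B'|}.
\]
So $e^{x^2/2}\PP(V_i\in dx)$ is a multiple of Lebesgue measure, and each $V_i$ is standard normal. The second assertion follows from Example \ref{mixture}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{domain}]
Assume (H), and normalize so that \eqref{logtail} holds. Then $\log I(s)\sim-s/2$ and $\log J(s)=o(s)$.

\emph{Step 1: the functional equation at every level.} Call $u$ regular if $I(u-1)\le e^{10}I(u)$. By Lemma \ref{orthant}, $g_\kappa(uy)-\log J(u)\to0$ in measure on $\Sigma$ as $u\to\infty$ through regular values. The nonnegative function $\log(I(u-1)/I(u))$ has integral $s+o(s)$ over $[s,3s]$. So the irregular points of this interval have measure at most $s/10+o(s)$. For every large $s$ we can therefore choose $a,b\in[0,s]$ such that $s+a$, $s+b$ and $s+a+b$ are regular. Put
\[
G(s)=\log J(s+a)+\log J(s+b)-\log J(s+a+b)=o(s).
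\]
If $\mathbf e_1,\mathbf e_2$ are the first two basis vectors, the additive form of $g_\kappa$ gives
\begin{equation}\label{four}
g_\kappa(x)+g_\kappa(x+a\mathbf e_1+b\mathbf e_2)=g_\kappa(x+a\mathbf e_1)+g_\kappa(x+b\mathbf e_2).
\end{equation}
The three translations preserve measure. They map $s\Sigma$ into simplices at regular levels, on which the exceptional sets have measure $o(s^{d-1})$. Hence, for every $\kappa$,
\begin{equation}\label{pexider}
g_\kappa(sy)-G(s)\to0\quad\text{in measure on }\Sigma,
\end{equation}
now as $s\to\infty$ without restriction.

\emph{Step 2: slow variation.} Take arbitrary $a,b\in[0,s]$. Apply \eqref{four} at a point $x\in s\Sigma$ for which all four arguments avoid the exceptional sets in \eqref{pexider}. With $R(s,a)=G(s+a)-G(s)$, this gives
\[
|R(s+b,a)-R(s,a)|\le\delta(s)\qquad(0\le a,b\le s)
\]
for large $s$, where $\delta(s)$ decreases to $0$. We now use Hyers' doubling argument \cite{Hyers}. Since $R(2s,2a)=R(2s,a)+R(2s+a,a)$, we have $|R(2s,2a)-2R(s,a)|\le3\delta(s)$. By iteration,
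\[
|R(s,a)-2^{-m}R(2^ms,2^ma)|\le3\delta(s)\qquad(m\ge1).
\]
Let $m\to\infty$ and use $G(s)=o(s)$. We obtain
\[
\sup_{0\le a\le s}|G(s+a)-G(s)|\le3\delta(s)\to0.
\]
In particular $q(s)=J(s)e^{-G(s)}$ is locally bounded for large $s$. Lemma \ref{orthant} and \eqref{pexider} give $|q(s)-1|\le o(1)(1+q(s-1))$. It follows first that $q$ is bounded, and then that $q\to1$. Thus $J$ is slowly varying.

\emph{Step 3: the tails.} Put $I_0=T$ and $I_k(s)=\int_s^\infty I_{k-1}$, so that $I_{d-1}=I$. For $a>0$, monotonicity gives
\[
I_k(s)-I_k(s+a)\le aI_{k-1}(s)\le I_k(s-a)-I_k(s).
\]
If $I_k(s+a)/I_k(s)\to e^{-a/2}$ for every $a$, we deduce that $I_{k-1}\sim I_k/2$. The hypothesis holds for $k=d-1$ by Step 2. Descending on $k$, we get
\begin{equation}\label{radial}
T(s)\sim2^{1-d}I(s)\sim J(s)Q_d(s).
\end{equation}
Let $U_1,\dots,U_d,U'$ be independent and uniform on $(0,1)$. Slicing the cube into simplices and using \eqref{pexider} and Step 2, we find that $\sum_ig_i^{\kappa_i}(sU_i)-\log J(s)\to0$ in probability, for every $\kappa$. Changing only the $i$th variable and sign shows that $g_i^\pm(sU_i)-g_i^+(sU')\to0$ in probability. Let $m_i(s)$ be the smallest median of $g_i^+(sU')$. Then
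\[
g_i^\pm(sU_i)-m_i(s)\to0\ \text{in probability},\qquad\sum_im_i(s)-\log J(s)\to0.
\]
Compare the first relation at levels $s$ and $s'\in[s,2s]$ on the common range $(0,s)$. This gives $m_i(s')-m_i(s)\to0$ uniformly. So $L_i(r)=\exp m_i(r^2)$ is slowly varying, and \eqref{T1} follows from Mills' ratio. The second relation and \eqref{radial} give \eqref{T2}.

\emph{Step 4: the converse.} Assume (T) with $\sigma=1$. Let $Z_i$ be independent, with positive symmetric densities equal to $L_i(|z|)\varphi(z)$ for large $|z|$. Use the quantile coupling $V_i=\tau_i(Z_i)$, with $\tau_i$ nondecreasing. We have $\PP(Z_i>z\pm\epsilon/z)/\PP(Z_i>z)\to e^{\mp\epsilon}$ as $z\to\infty$. So \eqref{T1} implies that $z(\tau_i(z)-z)\to0$ in density, and the same holds as $z\to-\infty$.

Fix $\delta\in(0,1)$ and let
\[
\mathcal A_s=\{s+4\delta<|Z|^2<2s,\ \ \min_i|Z_i|\ge\delta|Z|,\ \ |V-Z|\le\delta/\sqrt s\}.
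\]
On $\mathcal A_s$ we have $S>s$ and $|\Theta-Z/|Z||\le2\delta/s$. On the corresponding region of $\R^d$, the density of $Z$ is $(1+o(1))\prod_iL_i(\sqrt s)$ times that of a standard normal vector $N$. Given $|N|^2>s$, the direction of $N$ is uniform, and each $N_i/\sqrt s$ converges in total variation to an absolutely continuous law. Hence $N$ lies in this region with conditional probability at least $1-C\delta-o(1)$.

By \eqref{T2}, the measure $\PP(Z/|Z|\in\cdot,\ \mathcal A_s)/T(s)$ is therefore at most $(1+o(1))\omega$ and has mass at least $1-C\delta-o(1)$. Thus $\limsup\|\pi_s-\omega\|_{(s)}\le C\delta$, and so $\|\pi_s-\omega\|_{(s)}\to0$. By \eqref{density} and the monotonicity of $h_n$, the law $\nu_n$ is a mixture of the $\pi_s$ and their left limits. The levels $s<\log n$ carry weight at most $h_n(\log n)$, which tends to zero by \eqref{concentration}. This proves (H).
\end{proof}

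\begin{proof}[\bf Proof of Corollary \ref{powered}]
By Theorem \ref{domain}, $nT(b_n^2+z)\to e^{-z/(2\sigma^2)}$ locally uniformly in $z$. Since $(\sigma^2tb_n^{t-2}x+b_n^t)^{2/t}=b_n^2+2\sigma^2x+o(1)$, part (i) follows.

For (ii), let $q_k$ be the quantile of $|V|^t$ of order $\exp(-2^{-k})$. When $n=2^k$, the number $q_{k+j}$ is the quantile of $M_n^t$ of order $\Lambda(j\log2)$. So $q_{k+j}=d_n+c_n(j\log2+o(1/k))$ for $j=0,1,2$, and
\[
\frac{q_{k+2}-q_{k+1}}{q_{k+1}-q_k}=1+o(1/k).
\]
Hence $q_{k+1}-q_k=k^{o(1)}$ and $q_k=k^{1+o(1)}$. But Lemma \ref{temperature} gives $q_k\sim(2\sigma^2k\log2)^{t/2}$. Therefore $t=2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{rate}]
(i) Take $\sigma=1$ and put $\alpha=\prod\alpha_i$. The law of $V$ is the sum, over $B\subset\{1,\dots,d\}$, of the signed measures
\[
\mu_B(dv)=\alpha\prod_{i\in B}\varphi(v_i)\eta_i(dv_i)\prod_{i\notin B}\varphi(v_i)\,dv_i.
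\]
Let $k=|B|\ge1$ and $y=\sum_{i\in B}v_i^2$. Integrating over the other coordinates on $\{|v|^2>s\}$ leaves the weight $\alpha(2\pi)^{-k/2}e^{-y/2}Q_{d-k}(s-y)$ against $\prod_{i\in B}\eta_i$. For all real $u$ we have $Q_m(u)\le C(1+u_+)^{(m/2-1)_+}e^{-u/2}$. As $d\ge3$, it follows that
\[
\frac{(2\pi)^{-k/2}e^{-y/2}Q_{d-k}(s-y)}{s^{-1/2}Q_d(s)}
\]
is bounded for $y\ge0$ and $s\ge1$. For fixed $y$ and $s\to\infty$, it tends to $\gamma_d$ if $k=1$ and to $0$ if $k\ge2$. By dominated convergence $T(s)\sim\alpha Q_d(s)$, and Lemma \ref{abel} gives
\begin{equation}\label{pieces}
r_n\int h_n\,d|\mu_B|\to0\quad(|B|\ge2),\qquad
r_n\int f(v_i)h_n\,d\mu^\pm_{\{i\}}\to\gamma_d\eta_i^\pm(f)
\end{equation}
for every bounded Borel function $f$. Here $h_n$ stands for $h_n(|v|^2)$.

The measure $h_n\mu_\emptyset$ is rotation invariant. Let $\xi_n^\pm$ be the image of $\sum_ih_n\mu_{\{i\}}^\pm$ on the sphere, and put $m^\pm=\gamma_d\sum_i\eta_i^\pm(\R)$. Then $\xi_n^\pm$ has mass $(m^\pm+o(1))/r_n$. Since $\nu_n$ has mass one,
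\begin{equation}\label{expansion}
\nu_n-\omega=\xi_n^+-\xi_n^-+\frac{m^--m^+}{r_n}\,\omega+o(1/r_n)
\end{equation}
in total variation. Hence $\limsup r_n\Delta_n\le m^++(m^--m^+)_+=\max(m^+,m^-)$.

For the lower bound, take continuous compactly supported functions $f_i:\R\to[0,1]$ and put $F_n(\theta)=\max_if_i(r_n\theta_i)$. Clearly $\omega(F_n)\to0$. Consider the measures $r_nh_n|\mu_{\{i\}}|$, whose masses are bounded. Under them:
\begin{itemize}
\item $v_i$ is tight, by \eqref{pieces};
\item $|v|/r_n\to1$ in measure, by \eqref{concentration} and the bound $|\mu_{\{i\}}|(|v|^2>s)=O(T(s))$;
\item the direction of $(v_j)_{j\ne i}$ is uniform.
\end{itemize}
So $r_n|v_j|/|v|\to\infty$ for $j\ne i$ and $F_n(v/|v|)-f_i(v_i)\to0$, both in measure. By \eqref{pieces} and \eqref{expansion},
\[
r_n(\nu_n-\omega)(F_n)\to\gamma_d\sum_i\eta_i(f_i).
\]
As $0\le F_n\le1$, we get $\liminf r_n\Delta_n\ge\gamma_d|\sum_i\eta_i(f_i)|$. The supremum of the right side over the $f_i$ is $\max(m^+,m^-)$. This proves (i).

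(ii) Assume (H), and suppose that $r_n\Delta_n\le K$ along a subsequence. We show that \eqref{perturbation} holds. By Theorem \ref{domain} we may assume (T) with $\sigma=1$. Take $\psi_n$ and $A_n$ from Lemma \ref{slab}. Pass to a further subsequence along which $r_nA_n\to a\in[0,\infty]$ and $\gamma_d\omega(\psi_n)\to b>0$.

Let $f:\R\to[0,1]$ be continuous with compact support, and put $F_n(\theta)=f(r_n\theta_1)\psi_n(\theta)$. The two factors are independent under $\omega$, so $r_n\omega(F_n)\to b\int f(x)\,dx$. For each fixed $A$, the bound on $\Delta_n$ shows that $r_n\PP(|r_n\Theta_{n,1}|\le A)$ is bounded. By \eqref{concentration} and the uniform continuity of $f$, followed by \eqref{density} and Lemma \ref{slab},
\begin{align*}
r_n\nu_n(F_n)&=r_n\E[f(W_{n,1})\psi_n(W_n)]+o(1)\\
&=r_nA_n(1+o(1))\E[f(V_1)e^{V_1^2/2}]+o(1).
\end{align*}
Now $r_n|(\nu_n-\omega)(F_n)|\le K$. Choosing $f$ with $\E f(V_1)>0$ shows that $a<\infty$. Then, for all $f$ as above,
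\[
\Big|a\,\E[f(V_1)e^{V_1^2/2}]-b\int f(x)\,dx\Big|\le K.
\]
Choosing $f$ with a large integral shows that $a>0$. So $\eta_1(dx)=(a/b)e^{x^2/2}\PP(V_1\in dx)-dx$ has total variation at most $2K/b$. The same argument applies to every coordinate, and \eqref{perturbation} follows.

(iii) The equivalence follows from (i) and (ii), because $\Delta_n\to0$ implies (H). For the inequality we may therefore assume \eqref{perturbation}. The measure $\varphi(x)(dx+\eta_i(dx))$ differs from $N(0,1)$ by at most $|\eta_i|(\R)/\sqrt{2\pi}$ in variation norm. Normalizing it to mass one moves it by at most the same amount. Thus $d_{TV}(\mathcal L(V_i/\sigma),N(0,1))\le|\eta_i|(\R)/\sqrt{2\pi}$. Sum over $i$ and use $\gamma_d\sum_i|\eta_i|(\R)\le2\lim r_n\Delta_n$, which follows from (i).
\end{proof}

\end{document}
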